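# A Short Proof of the Worst-Case Coreset Lower Bound for Probit Regression

Claude

*Autonomous unpublished manuscript*

## 1 Probit Regression

**Situation:** The input consists of vectors $x_1, \dots, x_n \in \mathbb{R}^d$, labels $y_i \in \{-1,1\}$ and weights $w_i > 0$. We write $[n] = \{1, \dots, n\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Probit Model:** A parameter $\beta \in \mathbb{R}^d$ assigns probability $\Phi(y_i x_i^T \beta)$ to the label $y_i$. Let $Z$ be the matrix with rows $z_i = -y_i x_i^T$. The weighted negative log-likelihood is

$$f_{w,Z}(\beta) = \sum_{i=1}^n w_i\, g(z_i\beta), \qquad g(z) = -\log \Phi(-z).$$

**Goal:** Theorem 1 of [Probit Notes] says that coresets for this objective need $\Omega(n/\log n)$ points in the worst case, already for $d = 2$. We replace its reduction from communication complexity by one application of the pigeonhole principle. The new proof gives the optimal bound $n$, on one explicit instance and for every error $\epsilon < 1$. The coreset may use arbitrary real points and arbitrary positive weights.

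**Loss function:** The function $g$ is positive and tends to $0$ as $z \to -\infty$. It is increasing, because $g'(z) = \phi(z)/\Phi(-z) > 0$. The only other fact we need is one limit.

**Lemma 1.** *If $a > b > 0$, then $g(-at)/g(-bt) \to 0$ as $t \to \infty$.*

*Proof.* Numerator and denominator both tend to $0$, so l'Hôpital's rule gives

$$\lim_{t\to\infty} \frac{g(-at)}{g(-bt)} = \lim_{t\to\infty} \frac{a\,\Phi(bt)}{b\,\Phi(at)}\, e^{-(a^2-b^2)t^2/2} = 0. \qquad \square$$

## 2 Coresets

**Definition 1** ([Probit Notes])**.** *Let $0 \le \epsilon < 1$. A $(1\pm\epsilon)$-coreset of size $k$ is a matrix $C \in \mathbb{R}^{k\times d}$ with rows $c_1, \dots, c_k$, together with weights $u \in \mathbb{R}^k_{>0}$, for which the function $f_{u,C}(\beta) = \sum_{r=1}^k u_r\, g(c_r\beta)$ satisfies*

$$(1-\epsilon) f_{w,Z}(\beta) \le f_{u,C}(\beta) \le (1+\epsilon) f_{w,Z}(\beta) \quad \text{for all } \beta \in \mathbb{R}^d.$$

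The rows of $C$ need not be rows of $Z$.

### 2.1 Lower Bounds

**Theorem 1.** *Let $n \ge 1$, and consider the instance in $\mathbb{R}^2$ given by*

$$x_i = (i,\ 1/i)^T, \qquad y_i = 1, \qquad w_i = 1 \qquad (i \in [n]).$$

*For every $0 \le \epsilon < 1$, each $(1\pm\epsilon)$-coreset of this instance has size $k \ge n$.*

*Proof.* We exhibit $n$ parameter vectors whose loss is much larger than the loss at any of their pairwise midpoints, and conclude that each needs its own coreset row. Singling out one data point with a long parameter vector is an idea from [Huggins et al., 2016] and [Tolochinsky et al., 2022]. Counting by midpoints adapts the hiding set argument of [Kaibel and Weltge, 2015], which goes back to [Jeroslow, 1975]. No result from these papers is used.

Fix $t > 0$ and let $\beta_j = t\,(1/j,\ j)^T$ for $j \in [n]$. Then

$$z_i\beta_j = -t\left(\frac{i}{j} + \frac{j}{i}\right) = -t\left(2 + \frac{(i-j)^2}{ij}\right).$$

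This equals $-2t$ if $i = j$, and is at most $-(2 + 1/n^2)\,t$ otherwise. Let $j \ne l$ and $m_{jl} = (\beta_j + \beta_l)/2$. Every index $i$ differs from at least one of $j$ and $l$, so $z_i m_{jl} \le -(2+\delta)t$ with $\delta = 1/(2n^2)$. Therefore

$$f_{w,Z}(\beta_j) \ge A := g(-2t), \qquad f_{w,Z}(m_{jl}) \le B := n\, g(-(2+\delta)t). \tag{1}$$

Suppose that $C, u$ is a coreset with $k < n$. For each $j$, the $k$ terms of $f_{u,C}(\beta_j)$ add up to at least $(1-\epsilon)A > 0$, so one of them is at least $(1-\epsilon)A/n$. By the pigeonhole principle, the same row $c_r$ supplies such a term for two indices $j \ne l$. Since $c_r m_{jl} \ge \min\{c_r\beta_j,\ c_r\beta_l\}$ and $g$ is increasing, this row contributes at least $(1-\epsilon)A/n$ at the midpoint too:

$$\frac{(1-\epsilon)A}{n} \;\le\; u_r\, g(c_r m_{jl}) \;\le\; f_{u,C}(m_{jl}) \;\le\; (1+\epsilon)B. \tag{2}$$

Thus $B/A \ge \frac{1-\epsilon}{(1+\epsilon)n}$ for every $t > 0$. But $B/A \to 0$ as $t \to \infty$ by Lemma 1, a contradiction. $\square$

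The input is a coreset of itself, so the bound $n$ is exact. The proof is unchanged if $1-\epsilon$ and $1+\epsilon$ are replaced by any two positive constants.

## 3 Notes

### 3.1 Intercepts and Higher Dimensions

The proof in [Probit Notes] separates points by lines that need not pass through the origin, which amounts to adding an intercept to the model. Theorem 1 covers this version as well.

Append any further columns to the data matrix, for example a column of ones, and take a coreset of the enlarged instance. Restrict to parameter vectors that vanish in the new coordinates. This shows that the first two columns of the coreset, with the same weights, form a coreset of the original instance. Hence $k \ge n$ holds in the worst case for every $d \ge 2$, with or without an intercept.

### 3.2 Other Loss Functions

Lemma 1 can be dropped if the model has an intercept, or if the instance may depend on $\epsilon$. The argument then applies to other losses too, such as the logistic loss.

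**Corollary 1.** *Replace $g$ by any positive nondecreasing function with $\lim_{z \to -\infty} g(z) = 0$. Let $n \ge 1$ and $0 \le \epsilon < 1$. With $y_i = w_i = 1$, every $(1\pm\epsilon)$-coreset of either of the following instances has size $k \ge n$:*

*(a) $x_i = (i,\ i^2,\ 1)^T$, that is, planar points with an intercept;*

*(b) $x_i = (M^i,\ M^{-i})^T$, where $M > 1$ is sufficiently large in terms of $n$, $\epsilon$ and $g$.*

*Proof.* The step from (1) to (2) uses only that $g$ is positive and nondecreasing. It therefore suffices to obtain the two bounds in (1) with $B/A < \frac{1-\epsilon}{(1+\epsilon)n}$.

For (a), let $\beta_j = t\,(-2j,\ 1,\ j^2)^T$. Then $z_i\beta_j = -t(i-j)^2$, so we can take $A = g(0)$ and $B = n\,g(-t/2)$, and choose $t$ large.

For (b), let $\beta_j = (M^{-j},\ M^j)^T$. Then $z_i\beta_j$ equals $-2$ if $i = j$ and is at most $-M$ otherwise. So we can take $A = g(-2)$ and $B = n\,g(-M/2)$, and choose $M$ large. $\square$

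### 3.3 Earlier Proofs

Two arguments were available for this problem; see the summary in [Munteanu et al., 2022].

The first is the reduction of [Munteanu et al., 2018], which [Probit Notes] transfers to the probit loss. It rests on the lower bound for the INDEX game [Kremer et al., 1999] and on a protocol in which the receiver inserts points and solves a regression problem. It then converts bits into points by charging $O(\log n)$ bits per coreset point. This last step loses the factor $\log n$ and presupposes limited precision. The proof above needs none of these ingredients.

The second is due to [Tolochinsky et al., 2022], building on [Huggins et al., 2016]. It places points on a circle in $\mathbb{R}^3$ and separates each from the rest, which shows that no input point can be omitted. This argument is short, but it treats only coresets that are subsets of the input, so it does not give the theorem under Definition 1. The midpoint step (2) handles arbitrary rows directly, and we are not aware of an earlier proof of $k \ge n$ in that generality.

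Theorem 1, like the statement it strengthens, counts coreset points. It makes no claim about the bit size of general data structures or streaming algorithms, which the INDEX reduction also addresses.
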